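# Second-Order Offline Policy Optimization with Pessimistic Hybrid Beliefs in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian offline reinforcement learning (RL) scores a policy by a weighted average of the posterior quantiles of its return. Maximizing this score is NP-hard. Statewise Bellman backups are efficient, but they can lose an amount proportional to the width of the posterior, which is as large as the risk adjustment they are meant to make. We show that, in finite MDPs with known rewards, the shape of the weights decides whether this loss can be avoided. Suppose the weights have a bounded non-increasing density. Then a polynomial-time algorithm with sample access to an arbitrary posterior competes with every adaptive policy, up to an absolute constant times a tail average of the *squared* Hellinger disagreement along that policy. With a correctly specified prior and $n$ i.i.d. transitions, its expected loss against any covered policy decays as $(\log n)/n$. Unless NP = RP, the exponent $1$ is optimal, and for every other bounded density the optimal exponent is $1/2$. Given a projection oracle, the same estimate solves convex non-rectangular robust MDPs up to the squared diameter of the uncertainty set.

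## 1 Introduction

An offline dataset leaves the dynamics of the environment uncertain. Bayesian RL records this uncertainty in a posterior, so that each policy has a distribution of returns. A cautious user then maximizes a low quantile of that distribution, or an average of several quantiles.

These problems are NP-hard (Delage & Mannor, 2010; Lobo et al., 2020). Scalable methods apply the quantile weights inside each Bellman backup instead. PMDB uses one order statistic of a sampled ensemble (Guo et al., 2022). Lin, Wang and Zheng (2026) replace it by a *posterior hybrid Bayesian belief* (PhyB), which combines several order statistics and gives worse models more weight. Their aim is tractable policy optimization for unrestricted posteriors.

Their analysis concerns the nested objective defined by the backups. It does not measure the loss in the original objective, where one model governs the whole trajectory. The order of this loss matters. After $n$ observations, the posterior quantiles of a covered policy typically differ by about $n^{-1/2}$. An error of that order can erase the entire effect of choosing a risk attitude.

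We therefore ask: *for which quantile weights can an efficient algorithm, under every posterior, make its error of lower order than the posterior uncertainty?*

For finite MDPs and NP ≠ RP, the exponent improves exactly when the weights are non-increasing, which is the shape that PhyB proposes. Our contributions are as follows.

**Belief formulation.** We construct an ordinary MDP whose value lower-bounds the Bayesian value of every policy. The gap is quadratic in the Hellinger disagreement along that policy, with an absolute constant (Theorem 1).

**Regularized policy optimization.** For non-increasing weights, reweighting whole models by their returns gives second-order error (Theorems 2 and 3). For bounded weights and i.i.d. data, the rate against covered policies is $(\log n)/n$ under every prior (Theorem 4). A variant handles convex non-rectangular robust MDPs (Theorem 5).

**Lower bounds.** Unless NP = RP, second order is optimal for non-increasing weights and first order is optimal for all others (Theorems 6 and 7). Methods that see only statewise marginals, including PhyB, have first-order error for every non-uniform pessimistic profile (Proposition 1).

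## 2 Preliminaries and Notations

### 2.1 MDPs and Beliefs

The state set $\mathcal S$ and action set $\mathcal A$ are finite. The reward $r:\mathcal S\times\mathcal A\to[0,1]$, initial law $\rho_0$ and discount $\gamma\in(0,1)$ are known. Put $H=1/(1-\gamma)$. Policies may be randomized and history-dependent, so they include Bayes-adaptive policies. For a transition kernel $\tau$, define
$$d^\pi_\tau(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_{\pi,\tau}(s_t=s,a_t=a),\qquad \eta(\pi,\tau)=\mathbb E_{d^\pi_\tau}[r]\in[0,1].$$
A belief $\nu$ is any probability measure on kernels. It may couple different state–action pairs arbitrarily.

We use the squared Hellinger distance and its sum along a trajectory:
$$h^2_{\tau,\tau'}(s,a)=1-\sum_{s'}\sqrt{\tau(s'|s,a)\,\tau'(s'|s,a)},\qquad D^\pi(\tau,\tau')=H\,\mathbb E_{d^\pi_\tau}\big[h^2_{\tau,\tau'}\big].$$
The *diameter* $\Delta$ of a set of kernels is defined by $\Delta^2=H\sup h^2_{\tau,\tau'}(s,a)$. The supremum is over its members and all $(s,a)$. Thus $D^\pi\le\Delta^2$ on that set.

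### 2.2 Quantile Objectives in the Offline Setting

**Definition 1 (Hybrid objective).** A *profile* is a probability measure $w$ on $(0,1)$, with distribution function $W$. Let $F$ be the distribution function of $\eta(\pi,\tau)$ under $\tau\sim\nu$. The objective is
$$\eta_w(\pi;\nu)=\int F^{-1}(u)\,w(du)=\int_0^1\big[1-W(F(y))\big]\,dy. \tag{1}$$
The profile is *pessimistic* if $W$ is concave, that is, if $w$ has a non-increasing density. The *error* of $\pi$ is $\sup_{\pi'}\eta_w(\pi';\nu)-\eta_w(\pi;\nu)$.

For the uniform belief $\nu_N$ on an ensemble $\tau_1,\dots,\tau_N$, the objective is $\sum_i\alpha_i\eta_{(i)}$. Here $\eta_{(1)}\le\dots\le\eta_{(N)}$ are the sorted returns, and $\alpha_i=W(i/N)-W((i-1)/N)$.

The posterior mean, conditional value-at-risk (CVaR) and their mixtures are pessimistic. So is the Beta mixture in Proposition 1 of Lin et al. (2026) when its decreasing coefficients are held fixed, because a Bernstein polynomial with non-increasing coefficients is non-increasing. A single quantile is not pessimistic. Neither is the Beta profile of the $k$-th smallest of $N$ samples when $k\ge2$.

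Our algorithms assume that $W$ can be evaluated in polynomial time. The lower bounds do not need this.

## 3 Hybrid Belief with Second-Order Pessimism

### 3.1 Formulation

Let $q$ be a probability vector on an ensemble. Drawing a fresh model from $q$ at each step amounts to using the mean kernel. This forgets that the true model is fixed. We correct for it by halting with probability proportional to the squared disagreement.

**Definition 2 (Halted belief operator).** Let
$$\tau_q=\sum_iq_i\tau_i,\qquad u_q=\sum_{i,j}q_iq_j\,h^2_{\tau_i,\tau_j},\qquad b_q=\min\{1,34u_q\}.$$
The *halted MDP* has three outcomes at $(s,a)$:

- With probability $1-\gamma$, it ends with payoff $r(s,a)$.
- With probability $\gamma b_q(s,a)$, it halts with payoff $-1/2$.
- Otherwise it moves according to $\tau_q$.

Write $\widehat\eta_q(\pi)$ for the expected payoff. The optimality operator is
$$(\mathcal B_qQ)(s,a)=(1-\gamma)r(s,a)+\gamma\Big[(1-b_q(s,a))\,\mathbb E_{s'\sim\tau_q(\cdot|s,a)}\max_{a'}Q(s',a')-\tfrac12b_q(s,a)\Big].$$

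This operator is a $\gamma$-contraction. A deterministic stationary policy that is greedy for its fixed point maximizes $\widehat\eta_q$ over all policies.

### 3.2 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1 (Second-order pessimism).** For every ensemble, every $q$ and every policy $\pi$,
$$0\le\sum_iq_i\,\eta(\pi,\tau_i)-\widehat\eta_q(\pi)\le204\sum_{i,j}q_iq_j\,D^\pi(\tau_i,\tau_j).$$

*Remark.* The usual simulation lemma is linear in the distance between models, whereas this bound is quadratic. It assumes no independence and no bound on likelihood ratios. Models may disagree completely wherever $\pi$ does not go.

## 4 Regularized Policy Optimization

### 4.1 Challenges in Policy Optimization

Call a method *statewise* if it depends on the belief only through the marginal law of $\tau(\cdot|s,\cdot)$ at each state $s$. The Bellman operators of PhyB and PMDB are statewise, as are rectangular robust relaxations.

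**Proposition 1 (Statewise methods are first order).** Fix $\gamma$ and a non-uniform pessimistic profile. There is $c>0$ such that every statewise method has expected error at least $c\Delta$ on some two-model ensembles of arbitrarily small diameter $\Delta>0$.

We therefore use one weight vector for all states and compute it from entire returns.

### 4.2 Bregman-Regularized Belief Iteration

Let $\alpha_1\ge\dots\ge\alpha_N\ge0$ sum to one. Let $\mathcal Q$ be the convex hull of the permutations of $\alpha$. By the rearrangement inequality,
$$\sum_i\alpha_i\eta_{(i)}=\min_{q\in\mathcal Q}\sum_iq_i\,\eta(\pi,\tau_i). \tag{2}$$

**Algorithm 1.** The inputs are the ensemble, $\alpha$, a number $K\ge N\alpha_1$ and $\varepsilon\in(0,1)$. Set $\lambda=4/\varepsilon$ and $T=\lceil16(1+\ln K)/\varepsilon^2\rceil$. For $t=1,\dots,T$:

1. **Belief update.** Let $q_t=\arg\min_{q\in\mathcal Q}\ \sum_{j<t}\langle q,x_j\rangle+\lambda\sum_iq_i\ln q_i$.
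2. **Policy improvement.** Let $\pi_t$ be a deterministic policy that is greedy for the fixed point of $\mathcal B_{q_t}$.
3. **Policy evaluation.** Let $x_t=(\eta(\pi_t,\tau_i))_{i\le N}$.

Return the policy $\widehat\pi$ that draws $t$ uniformly once and then follows $\pi_t$.

**Definition 3 (Tail disagreement).** For independent $\tau,\tau'\sim\nu$, let
$$D_K(\pi;\nu)=\sup_{0\le\xi\le K^2,\ \mathbb E\xi=1}\mathbb E\big[\xi\,D^\pi(\tau,\tau')\big]=\min_{z\ge0}\Big\{z+K^2\,\mathbb E\big(D^\pi(\tau,\tau')-z\big)_+\Big\}.$$
These are the two standard formulas for the mean of the top $K^{-2}$ fraction of a random variable. For an ensemble, $D_K\le\Delta^2$.

**Theorem 2 (Finite ensembles).** For every pessimistic profile, every ensemble and every policy $\pi$,
$$\eta_w(\widehat\pi;\nu_N)\ge\eta_w(\pi;\nu_N)-204\,D_K(\pi;\nu_N)-\varepsilon.$$
The algorithm solves $T$ ordinary MDPs. Its running time is polynomial in the input length, $H$ and $1/\varepsilon$.

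### 4.3 Implementation from Posterior Samples

**Theorem 3 (Arbitrary beliefs).** Let $w$ be pessimistic with density at most $K$, and let $\nu$ be any belief. Run Algorithm 1 with accuracy $\varepsilon/2$ on
$$N=O\big(K^2(1+\ln K)\,|\mathcal S|\ln(2|\mathcal A|)/\varepsilon^4\big)$$
independent samples from $\nu$. Then, for every fixed policy $\pi$,
$$\mathbb E\,\eta_w(\widehat\pi;\nu)\ge\eta_w(\pi;\nu)-204\,D_K(\pi;\nu)-\varepsilon.$$

Now let the true kernel $\tau^*$ be drawn from a prior $\mathbb P$. The dataset $\mathcal D$ consists of $n$ i.i.d. triples with $(s,a)\sim\mu$ and $s'\sim\tau^*(\cdot|s,a)$, where $\mu$ is fixed. Let $L_\tau(\mathcal D)$ be its probability under $\tau$, and let $\nu_{\mathcal D}$ be the posterior. Define
$$\bar L=\int L_\tau\,d\mathbb P(\tau),\qquad \Gamma_n=\ln\mathbb E\big[L_{\tau^*}(\mathcal D)/\bar L(\mathcal D)\big].$$
A data-dependent policy $\pi_{\mathcal D}$ is *$C$-covered* if $d^{\pi_{\mathcal D}}_{\tau^*}\le C\mu$ almost surely.

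**Theorem 4 (Fast rate).** Let $w$ be pessimistic with density at most $K$. Apply the algorithm of Theorem 3 to $\nu_{\mathcal D}$. For every prior and every $C$-covered $\pi_{\mathcal D}$,
$$\mathbb E\big[\eta_w(\pi_{\mathcal D};\nu_{\mathcal D})-\eta_w(\widehat\pi;\nu_{\mathcal D})\big]\le\frac{204\,CH\,(\Gamma_n+4\ln K)}{n}+\varepsilon.$$
Every prior has $\Gamma_n\le|\mathcal S|^2|\mathcal A|\ln(n+1)$. A prior supported on $M$ models has $\Gamma_n\le\ln M$.

*Remark.* Taking $\varepsilon$ of order $1/n$ keeps the running time polynomial. The algorithm does not use $C$, $\mu$ or $\Gamma_n$. If the optimal adaptive policy for (1) is covered, it may serve as the comparator. The theorem bounds the loss in the Bayesian objective. It does not claim a $1/n$ regret against a policy that knows $\tau^*$.

The estimate behind Theorem 1 also applies to infinite uncertainty sets.

**Theorem 5 (Non-rectangular robust MDPs).** Let $\mathcal P$ be a nonempty compact convex set of kernels with diameter $\Delta$. Using $O(H^2|\mathcal S|^2|\mathcal A|/\varepsilon^2)$ MDP solutions and Euclidean projections onto $\mathcal P$, one can compute a lottery $\widehat\pi$ over stationary policies with
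$$\min_{\tau\in\mathcal P}\eta(\widehat\pi,\tau)\ge\min_{\tau\in\mathcal P}\max_\pi\eta(\pi,\tau)-17\Delta^2-\varepsilon.$$
One can also compute a single randomized stationary policy that loses at most a further $16H^2\Delta^2$.

*Remark.* The min–max value on the right is at least the optimal robust value. The theorem therefore bounds both the suboptimality and the duality gap.

## 5 Lower Bounds

We address two questions. **RQ1:** What is the best order in $\Delta$? **RQ2:** What is the best rate in $n$?

Algorithms may be randomized. They output a policy as a program that chooses each action in polynomial time. We first record what is possible without pessimism.

**Proposition 2 (First-order upper bounds).** For every profile, an optimal policy of any ensemble member has error at most $2\sqrt{2H}\,\Delta$. For every profile with density at most $K$, in the setting of Theorem 4, running the algorithm with the uniform profile on $(0,1/K)$ gives expected loss at most $\sqrt{2HB}+204B+\varepsilon$. Here $B=CH(\Gamma_n+4\ln K)/n$.

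### 5.1 Order of Approximation (RQ1)

Call an exponent $\beta$ *attainable* for $w$ if some algorithm has expected error at most
$$\mathrm{poly}(|\mathcal S|,|\mathcal A|,N,H)\,\Delta^\beta+\varepsilon$$
on every ensemble, in time polynomial in the input length, $H$ and $1/\varepsilon$.

**Theorem 6 (Dichotomy).** Assume NP ≠ RP. The largest attainable exponent is $2$ if $w$ is pessimistic, and $1$ otherwise.

### 5.2 Statistical Rate (RQ2)

A *learner* receives the known parts of the MDP, $\mu$, a finitely supported prior and the data. It runs in time polynomial in its input length and $H$. Its error is measured under the posterior.

**Theorem 7 (Optimal rates).** Assume NP ≠ RP.

**(a)** Let $w$ be pessimistic. Let $C\ge5$ and $n\ge CH$ be polynomially bounded, efficiently computable integer functions of $H$. Consider instances in which every policy is $C$-covered and $\Gamma_n\le\ln H$. No learner has expected error at most $CH/(25600\,n)$ on all of them.

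**(b)** Let $w$ have a bounded density and not be pessimistic, and let $\beta>0$. No learner has expected error at most $\mathrm{poly}(|\mathcal S|,|\mathcal A|,N)\,n^{-1/2-\beta}$ for all priors on $N$ models. This holds even for $\gamma=1/2$ and uniform $\mu$.

*Remark.* By (a), the factor $CH/n$ in Theorem 4 is necessary. On those instances the upper and lower bounds differ by a factor $O(\ln(HK))$.

## 6 Related Works

### 6.1 Uncertainty in Model-Based Offline RL

Halting at uncertain pairs comes from MOReL (Kidambi et al., 2020). Our halting rate is quadratic in the disagreement and certifies the Bayesian value. Uehara and Sun (2022) and Fellows et al. (2025) prove $n^{-1/2}$ guarantees against policies that know the true model. That benchmark does not separate computational error from statistical error.

Non-rectangular robust MDPs are NP-hard (Wiesemann et al., 2013). Li, Kuhn and Sutter (2023) give a globally convergent method with exponential cost. They also give an efficient evaluation method whose error scales with a mismatch coefficient and a degree of non-rectangularity. That degree is generally first order in the diameter. Theorem 5 is second order and needs no mismatch coefficient.

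### 6.2 Bayesian RL

The closest earlier work is Chen and Bowling (2012). They studied objectives of the form (1), identified non-increasing weights as suitable for regret minimization, and obtained efficient algorithms for restricted uncertainty, such as uncertainty in rewards alone. Our outer loop follows their idea and the reduction from robust to Bayesian optimization of Chen et al. (2017). Theorem 1 supplies the approximate best response needed for correlated transition uncertainty.

Delage and Mannor (2010) prove hardness of the percentile criterion and use a second-order expansion for Dirichlet beliefs. Lobo et al. (2020) treat mean–CVaR objectives by integer programming and by a rectangular relaxation. Proposition 1 applies to that relaxation. Ni et al. (2026) train adaptive policies directly on fixed sampled models.

Kolter and Ng (2009) showed that a $1/n$ bonus suffices for near-Bayesian exploration under independent Dirichlet beliefs. Theorem 1 is a pessimistic counterpart for arbitrary beliefs. Lemma 1 below is a truncated form of the logarithmic bound used in variational Bayes (see Furmston & Barber, 2010). The proof of Theorem 4 uses the standard Hellinger moment method (Zhang, 2006). The encoding of clauses as models in Theorem 7(a) follows Steimle et al. (2021).

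## 7 Discussion and Conclusion

The move from a single quantile to a decreasing hybrid has a computational justification. In finite MDPs, and assuming NP ≠ RP, it is exactly what makes second-order optimization possible under arbitrary beliefs. Obtaining this gain requires information beyond statewise marginals, such as the returns of whole models.

Our profiles are fixed, whereas the coefficients of PhyB vary with the critic. We assume that the posterior can be sampled, and the statistical bounds assume i.i.d. data. The constants are not optimized, and we report no experiments.

## Appendix A: Proofs

### A.1 A Second-Order Simulation Lemma

**Lemma 1.** Let $x_1,\dots,x_k\ge-1$, $X=\sum_tx_t$ and $Y=\sum_tx_t^2$. Then
$$\prod_t(1+x_t)^2\ge1+2X-6Y-\tfrac32X_+^2.$$

*Proof.* Put $A=\prod_t(1+x_t)\ge0$. Since $A^2\ge2A-1$, it suffices to prove
$$A\ge1+X-3Y-\tfrac34X_+^2.$$

If some $x_t<-2/3$, then $3Y\ge4/3$. Also $1+X-\frac34X_+^2\le4/3$ for every $X$. The right side is then non-positive.

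Otherwise, consider $g(x)=\ln(1+x)-x+x^2$. We have $g'(x)=x(1+2x)/(1+x)$, $g(0)=0$ and $g(-2/3)=10/9-\ln3>0$. Hence $g\ge0$ on $[-2/3,\infty)$, and $A\ge e^{X-Y}\ge1+X-Y$. ∎

Fix a policy $\pi$ and a function $b:\mathcal S\times\mathcal A\to[0,1]$. An *episode* under a kernel $\tau$ proceeds as follows. At $(s,a)$ it ends with probability $1-\gamma$, halts with probability $\gamma b(s,a)$, and otherwise executes a transition from $\tau$. Its length has a geometric tail. Below, sums over $t$ range over executed transitions.

**Lemma 2.** Let $P$ and $\tau$ be kernels, and put $\ell_t=\tau(s_{t+1}|s_t,a_t)/P(s_{t+1}|s_t,a_t)$. For every $[0,1]$-valued function $g$ of the episode,
$$\mathbb E_\tau g\ge\mathbb E_Pg+\mathbb E_P\Big[g\sum_t(\ell_t-1)\Big]-17\,U,\qquad U=\mathbb E_P\sum_th^2_{\tau,P}(s_t,a_t).$$

*Proof.* Discarding episodes of zero $P$-probability gives $\mathbb E_\tau g\ge\mathbb E_P[g\prod_t\ell_t]$.

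Apply Lemma 1 with $x_t=\sqrt{\ell_t}-1$. Since $2X=\sum_t(\ell_t-1)-Y$,
$$\prod_t\ell_t\ge1+\sum_t(\ell_t-1)-7Y-\tfrac32X_+^2.$$

Write $h_t^2=h^2_{\tau,P}(s_t,a_t)$. Condition on the history up to an executed transition. Under $P$, the variable $x_t$ then has mean $-h_t^2$ and second moment at most $2h_t^2$. Thus $\mathbb E_PY\le2U$.

Moreover, $X\le\sum_t(x_t+h_t^2)$. This is a sum of martingale differences with second moment at most $2U$. Thus $\mathbb E_PX_+^2\le2U$.

Multiply the pointwise inequality by $g$ and take expectations. The remainder is at most $14U+3U$. ∎

### A.2 Proof of Theorem 1

Take $b=b_q$. Let $\mathsf P$ be the episode law under $\tau_q$. Let $\mathsf M$ be the $q$-mixture of the episode laws under the $\tau_i$. Put $p=\mathsf P(\text{halt})$ and $p'=\mathsf M(\text{halt})$.

Apply Lemma 2 with $P=\tau_q$ and $\tau=\tau_i$, and average over $i\sim q$. The linear term vanishes, because the average of $\ell_t$ is $1$. Convexity of the squared Hellinger distance gives $\sum_iq_ih^2_{\tau_i,\tau_q}\le u_q$.

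Each visit executes a transition with probability $\gamma(1-b_q)$ and halts with probability $\gamma b_q$. Since $(1-b_q)u_q\le b_q/34$, we get $\mathbb E_{\mathsf P}\sum_tu_q(s_t,a_t)\le p/34$. Therefore
$$\mathbb E_{\mathsf M}g\ge\mathbb E_{\mathsf P}g-p/2\quad\text{for every $[0,1]$-valued }g. \tag{3}$$

Let $f$ equal the last reward if the episode ends, and $0$ if it halts. Then $\widehat\eta_q(\pi)=\mathbb E_{\mathsf P}f-p/2$. Put $J=\sum_iq_i\eta(\pi,\tau_i)$. Coupling with the episode that never halts gives
$$\mathbb E_{\mathsf M}f\le J\le\mathbb E_{\mathsf M}f+p'.$$

We use (3) three times:

- Taking $g=f$ gives $J\ge\widehat\eta_q(\pi)$.
- Taking $g=\mathbf 1\{\text{halt}\}$ gives $p\le2p'$.
- Taking $g=1-f$ gives $\mathbb E_{\mathsf M}f\le\widehat\eta_q(\pi)+p$.

Hence $J\le\widehat\eta_q(\pi)+3p'$.

At each $(s,a)$, the number $u_q$ is the variance of the vector $\sqrt{\tau_j(\cdot|s,a)}$ under $j\sim q$. A variance is at most the mean squared distance to any fixed vector. So $u_q\le2\sum_jq_jh^2_{\tau_i,\tau_j}$ for every $i$. It follows that
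$$p'\le\sum_iq_i\,H\,\mathbb E_{d^\pi_{\tau_i}}[34u_q]\le68\sum_{i,j}q_iq_jD^\pi(\tau_i,\tau_j).\qquad∎$$

### A.3 Proof of Proposition 1

At the initial state, one action leads uniformly to states $1,2$, and the other leads uniformly to states $3,4$. State $k$ leads to an absorbing goal with probability $\frac12+\delta\sigma_k$, and otherwise to an absorbing sink. Here $0<\delta\le1/4$. In this and all later constructions, the goal has reward $1$ and every other state has reward $0$.

Consider the two ensembles $\sigma=\pm(1,-1,1,1)$ and $\sigma=\pm(1,1,1,-1)$. They have the same statewise marginals, and $\Delta^2\le4H\delta^2$.

In each ensemble one action is riskless. Playing the other with probability $y$ has error $\gamma^2(2W(\frac12)-1)\delta y$. The riskless action differs between the ensembles. A statewise method therefore has expected error at least $\gamma^2(W(\frac12)-\frac12)\delta$ on one of them. Finally, $W(\frac12)>\frac12$ because $W$ is concave and not linear. ∎

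### A.4 Proof of Theorem 2

We use the standard bound for follow-the-regularized-leader (Shalev-Shwartz, 2012). If $R$ is $\lambda$-strongly convex in $\ell_1$ and $\|x_t\|_\infty\le1$, then every $q\in\mathcal Q$ satisfies
$$\sum_t\langle q_t-q,x_t\rangle\le R(q)-\min R+T/\lambda.$$
Here $R(q)=\lambda\sum_iq_i\ln q_i$. Every $q\in\mathcal Q$ has $q_i\le K/N$, so $R(q)-\min R\le\lambda\ln K$. The average regret is therefore at most $\varepsilon/2$. By (2),
$$\eta_w(\widehat\pi;\nu_N)=\min_{q\in\mathcal Q}\frac1T\sum_t\langle q,x_t\rangle\ge\frac1T\sum_t\langle q_t,x_t\rangle-\frac\varepsilon2.$$

Theorem 1 and the optimality of $\pi_t$ give
$$\langle q_t,x_t\rangle\ge\widehat\eta_{q_t}(\pi_t)\ge\widehat\eta_{q_t}(\pi)\ge\sum_iq_{t,i}\,\eta(\pi,\tau_i)-204\sum_{i,j}q_{t,i}q_{t,j}D^\pi(\tau_i,\tau_j).$$
The first sum is at least $\eta_w(\pi;\nu_N)$ by (2). The second is at most $D_K(\pi;\nu_N)$, as one sees by taking $\xi=N^2q_{t,i}q_{t,j}$.

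Step 1 is a strongly convex program over a polytope on which linear optimization is sorting. It can be solved to $\ell_1$-accuracy $\zeta$ in polynomial time. Steps 2 and 3 are ordinary planning and evaluation. Errors of size $\zeta$ in $q_t$, $b_{q_t}$ and the planning value change the displayed inequalities by $O(H\zeta)$. They do not accumulate, since the regret bound holds for any sequence of policies. Taking $\zeta$ to be a small multiple of $\varepsilon/H$ uses at most the remaining $\varepsilon/2$. ∎

### A.5 Proof of Theorem 3

The density bound gives $N\alpha_1\le K$. Since $D^\pi(\tau_i,\tau_i)=0$, every $z\ge0$ satisfies
$$D_K(\pi;\nu_N)\le z+\frac{K^2}{N^2}\sum_{i\ne j}\big(D^\pi(\tau_i,\tau_j)-z\big)_+.$$
Taking expectations and minimizing over $z$ gives $\mathbb E D_K(\pi;\nu_N)\le D_K(\pi;\nu)$.

Let $\Pi$ consist of $\pi$ and all uniform lotteries over $T$ deterministic stationary policies. Then $|\Pi|\le|\mathcal A|^{|\mathcal S|T}+1$, and $T$ does not depend on $N$.

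For a policy in $\Pi$, let $F_N$ and $F$ be its empirical and true return distribution functions. By (1), its objectives under $\nu_N$ and $\nu$ differ by at most $K\|F_N-F\|_\infty$. Massart (1990) gives $\Pr(\|F_N-F\|_\infty>y)\le2e^{-2Ny^2}$. A union bound and integration yield
$$\mathbb E\max_{\pi'\in\Pi}\big|\eta_w(\pi';\nu_N)-\eta_w(\pi';\nu)\big|\le K\sqrt{\frac{1+\ln(2|\Pi|)}{2N}}.$$
This is at most $\varepsilon/4$ for the stated $N$. Apply it to $\pi$ and $\widehat\pi$ in Theorem 2. ∎

### A.6 Proof of Theorem 4

Given $\mathcal D$, draw $\tau$ and $\tau'$ independently from the posterior. The triple $(\mathcal D,\tau,\tau')$ has density $L_\tau L_{\tau'}/\bar L$ with respect to counting measure times $\mathbb P\otimes\mathbb P$. Put
$$v=\mathbb E_\mu h^2_{\tau,\tau'},\qquad Z=\sqrt{L_\tau L_{\tau'}}\big/\bar L.$$

Since $\sum_{\mathcal D}\sqrt{L_\tau L_{\tau'}}=(1-v)^n\le e^{-nv}$, we have $\mathbb E[e^{nv}/Z]\le1$. Both $(\tau,\mathcal D)$ and $(\tau',\mathcal D)$ have the law of $(\tau^*,\mathcal D)$. The arithmetic–geometric mean inequality thus gives $\mathbb EZ\le e^{\Gamma_n}$. By Cauchy–Schwarz,
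$$\mathbb E\,e^{nv/2}\le e^{\Gamma_n/2}.$$

Let $0\le\xi\le K^2$ have conditional mean one given $\mathcal D$. Jensen's inequality gives
$$\mathbb E[\xi\,nv/2]\le\ln\mathbb E[\xi e^{nv/2}]\le2\ln K+\Gamma_n/2.$$
Coverage gives $D^{\pi_{\mathcal D}}(\tau,\tau')\le CHv$ almost surely. Hence
$$\mathbb E\,D_K(\pi_{\mathcal D};\nu_{\mathcal D})\le CH(\Gamma_n+4\ln K)/n. \tag{4}$$
Theorem 3, applied conditionally on $\mathcal D$, proves the rate.

Finally, $e^{\Gamma_n}\le\sum_{\mathcal D}\sup_\tau L_\tau(\mathcal D)$, with the supremum over the support of the prior. For $M$ models, this sum is at most $M$. In general, datasets with the same transition counts have the same likelihood function, so each count vector contributes at most $1$. There are at most $(n+1)^{|\mathcal S|^2|\mathcal A|}$ count vectors. ∎

### A.7 Proof of Theorem 5

Start from any $P_1\in\mathcal P$. Let $\pi_t$ be a deterministic policy that is optimal at every state under $P_t$. Let $V_t\in[0,1]^{\mathcal S}$ be its normalized value function. Define
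$$G_t(s,a,s')=\gamma H\,d^{\pi_t}_{P_t}(s,a)\,V_t(s')\,\mathbf 1\{P_t(s'|s,a)>0\}.$$

Apply Lemma 2 with $b=0$ and with $g$ equal to the last reward. By the Markov property, the linear term equals $\langle G_t,\tau-P_t\rangle$. Thus, for every $\tau\in\mathcal P$,
$$\eta(\pi_t,\tau)\ge\max_\pi\eta(\pi,P_t)+\langle G_t,\tau-P_t\rangle-17\Delta^2.$$

Update $P_t$ by projected gradient descent on the losses $\langle G_t,\cdot\rangle$. The Euclidean diameter of $\mathcal P$ is at most $R=\sqrt{2|\mathcal S||\mathcal A|}$, and $\|G_t\|_2\le G=H\sqrt{|\mathcal S|}$. With step size $R/(G\sqrt T)$, the standard bound is $\sum_t\langle G_t,P_t-\tau\rangle\le RG\sqrt T$ (Zinkevich, 2003). Averaging over $T=\lceil R^2G^2/\varepsilon^2\rceil$ rounds proves the first claim for the uniform lottery $\widehat\pi$.

For the second claim, set $\bar\pi(a|s)\propto d^{\widehat\pi}_{P_1}(s,a)$, and use $\pi_1$ at states of zero occupancy. The flow equations give $d^{\bar\pi}_{P_1}=d^{\widehat\pi}_{P_1}$.

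Let $e$ be the largest total variation distance between corresponding rows of kernels in $\mathcal P$. Since $\mathrm{TV}^2\le2h^2$, we have $e^2\le2\Delta^2/H$. The optimal normalized $Q$-functions of $P_t$ and $P_1$ differ by at most $eH$. Every action used by $\widehat\pi$ or $\bar\pi$ therefore has optimality gap at most $2eH$ under $P_1$. On these actions,
$$\phi_\tau(s,a):=(1-\gamma)r(s,a)+\gamma\,\mathbb E_{\tau(\cdot|s,a)}V_1-V_1(s)\in[-3eH,\,eH].$$

For either policy $\pi$, telescoping gives $\eta(\pi,\tau)=\mathbb E_{\rho_0}V_1+H\,\mathbb E_{d^\pi_\tau}\phi_\tau$. Coupling gives $\mathrm{TV}(d^\pi_\tau,d^\pi_{P_1})\le eH$. Replacing $d^\pi_\tau$ by $d^\pi_{P_1}$ thus changes the expression by at most $4e^2H^3$. After this replacement the two policies have the same value. Hence
$$|\eta(\widehat\pi,\tau)-\eta(\bar\pi,\tau)|\le8e^2H^3\le16H^2\Delta^2.\qquad∎$$

### A.8 Proof of Proposition 2

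Coupling and Jensen's inequality give
$$|\eta(\pi,\tau)-\eta(\pi,\tau')|\le H\,\mathbb E_{d^\pi_\tau}\mathrm{TV}(\tau,\tau')\le\sqrt{2H\,D^\pi(\tau,\tau')}.$$
Thus $\eta_w(\pi;\nu_N)$ is within $\sqrt{2H}\Delta$ of $\eta(\pi,\tau_i)$ for every $\pi$ and $i$. This proves the first claim.

Let $w_0$ be uniform on $(0,1/K)$. Since $W(u)\le\min\{1,Ku\}$, we have $\eta_w\ge\eta_{w_0}$. Also, $\eta_w(\pi)-\eta_{w_0}(\pi)$ is at most the difference between the upper and lower $1/K$-tail means of the return. This difference equals
$$\mathbb E\big[\xi(\tau)\xi'(\tau')\big(\eta(\pi,\tau)-\eta(\pi,\tau')\big)\big]$$
for two densities $\xi,\xi'\le K$. It is therefore at most $\sqrt{2HD_K(\pi;\nu)}$. Now apply (4), Jensen's inequality, and Theorem 4 for $w_0$. ∎

### A.9 Proof of Theorem 6

Attainability follows from Theorem 2 with $K=N$ and from Proposition 2.

**Pessimistic profiles.** We reduce from 3-coloring. Take a graph with vertices $1,\dots,m$ and a nonempty edge set $E$. Put $\gamma=1-1/m$, and let $0<\delta\le1/(2m)$.

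The agent visits the vertices in order and chooses a color at each. It advances with probability $1-1/m$ and otherwise falls into the sink. Advancing from vertex $m$ reaches the goal.

There is one model for each edge $uv$, color $\kappa$ and sign $\sigma$. In this model, choosing $\kappa$ multiplies the advance probability by $1+\sigma\delta$ at $u$ and by $1-\sigma\delta$ at $v$. All advance probabilities lie in $[\frac14,1-\frac1{2m}]$, so $\Delta^2\le2m^2\delta^2$.

Running a policy along the surviving path produces a random coloring $x$, whose law does not depend on the model. With $Z=(1-1/m)^{2m}\ge1/16$, the return is
$$Z\,\mathbb E_x\big[(1+\sigma\delta\mathbf 1\{x_u=\kappa\})(1-\sigma\delta\mathbf 1\{x_v=\kappa\})\big].$$

Suppose the graph is 3-colorable. A proper coloring with uniformly permuted colors has return $Z$ in every model. On the other hand, concavity gives $W(u)\ge u$, so $\eta_w$ is at most the ensemble mean. That mean is at most
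$$Z\Big(1-\frac{\delta^2\Pr(x\text{ is improper})}{3|E|}\Big).$$

If some $\beta>2$ were attainable, inverse-polynomial choices of $\delta$ and $\varepsilon$ would make the expected error at most $Z\delta^2/(6|E|)$. Sampling the output policy would then give a proper coloring with probability at least $1/2$. This implies NP = RP.

**Other profiles.** We first find a window in which $W$ lies above a touching parabola.

**Lemma 3.** If $W$ is not concave, there are $c>0$ and an integer $N_0$ with the following property. For every $m\ge1$ and $N=N_0m$, there are an integer $j\in[m,N-m]$ and a real $s$ such that
$$W\big(\tfrac{j+i}N\big)\ge W\big(\tfrac jN\big)+si+\frac{ci^2}{N^2}\quad\text{for all integers }|i|\le m.$$

*Proof.* Choose $a<p<b$ such that $W(p)$ lies strictly below the chord $\ell$ of $W$ over $[a,b]$. By right-continuity we may take $b$ to be a continuity point of $W$. Note that $1$ is such a point.

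Choose $c>0$ small enough that
$$\Phi(y)=W(y)-\ell(y)+c(y-a)(b-y)$$
has $\Phi(p)<0$. We have $\Phi(a)=\Phi(b)=0$. So there is $\zeta>0$ such that $\Phi>\Phi(p)/2$ on $[a,a+\zeta]\cup[b-\zeta,b]$, and $\Phi<\Phi(p)/2$ on $[p,p+\zeta]$.

Take $N_0\ge1/\zeta$, and let $j/N$ minimize $\Phi$ over the multiples of $1/N$ in $[a,b]$. Then $j/N\in(a+\zeta,b-\zeta)$. Hence $(j+i)/N\in[a,b]$ whenever $|i|\le m$. The inequality $\Phi((j+i)/N)\ge\Phi(j/N)$ is the claim. ∎

We reduce from 3-SAT. Assume that each clause has three distinct variables and that every variable occurs. Let $m$ be the number of clause–variable incidences. Put $\gamma=1/2$, and let $0<\delta\le1/8$.

The initial state is uniform over $S_0$ states, one for each variable and each clause. At a variable $v$, the action selects $\sigma_v\in\{\pm1\}$. At a clause $\chi$, it selects one of the seven satisfying assignments $\sigma_\chi$. The next state is the goal or the sink.

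Take $N$ and $j$ from Lemma 3. The reduction can try every $j$. The ensemble consists of three groups.

- For each incidence $e=(\chi,v)$ and each sign, one model has goal probability $\frac12\pm\delta\sigma_v$ at $v$, $\frac12\pm\delta\sigma_\chi(v)$ at $\chi$, and $\frac12$ elsewhere.
- There are $j-m$ models with goal probability $\frac12-2\delta/S_0$ at all $S_0$ states.
- There are $N-j-m$ models with goal probability $\frac12+2\delta/S_0$ at all $S_0$ states.

Then $\Delta^2\le8\delta^2$. Given a policy, put $z_e=\frac12(\mathbb E\sigma_v+\mathbb E\sigma_\chi(v))$. The returns are $\frac14+(\delta/S_0)y$, where $y$ takes the values $\pm z_e$, $-1$ and $1$ in the three groups.

For almost every $t\in(-1,1)$, the number of models with $y\le t$ is $j+i(t)$, where
$$i(t)=\operatorname{sign}(t)\,\#\{e:|z_e|<|t|\}.$$
Put $\Lambda=\sum_e(1-|z_e|)$. Then $\int i(t)\,dt=0$ and $\int i(t)^2\,dt\ge\int|i(t)|\,dt=2\Lambda$.

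Suppose the formula is satisfiable. A satisfying assignment gives $i\equiv0$. By (1) and Lemma 3, every policy then has
$$\text{error}\ \ge\ \frac{2c\,\delta}{S_0N^2}\,\Lambda. \tag{5}$$

Suppose $\Lambda\le1/8$, and set $x_v=\operatorname{sign}\mathbb E\sigma_v$. For each incidence, $\mathbb E\sigma_\chi(v)$ has sign $x_v$ and magnitude at least $3/4$. The action at $\chi$ thus agrees with $x$ on all three variables with probability at least $5/8$. Hence $x$ satisfies every clause. Also $\Pr(\sigma_v\ne x_v)\le1-|z_e|$ for any incidence $e$ of $v$. Sampling one action at each variable therefore recovers $x$ with probability at least $7/8$.

If some $\beta>1$ were attainable, inverse-polynomial choices of $\delta$ and $\varepsilon$ in (5) would give $\mathbb E\Lambda\le1/16$. By Markov's inequality, we would find a satisfying assignment with probability at least $7/16$. This implies NP = RP. ∎

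### A.10 Proof of Theorem 7

**(a)** By Håstad (2001), it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates more than $1/9$ of the clauses. Add unused variables so that the number $m\ge3$ of variables is at least the number of clauses. Put $H=m$ and $\theta=Cm/(200n)$.

There are two chains, $1,\dots,m$ and $1',\dots,m'$. The first ends in the sink and the second in the goal. The agent starts at state $1$ with probability $\theta$, and otherwise in the sink. At state $i$ it assigns a value to variable $i$.

The prior is uniform over clauses. In the model for a clause, an action that satisfies the clause moves the agent to the next position of the primed chain. All other actions advance along the current chain. Thus $\Gamma_n\le\ln H$. The return is $\theta\gamma^m\Pr(x\text{ satisfies the clause})$, where $x$ is the assignment that the policy produces along the unprimed chain.

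Let $\mu$ give mass $1/(200n)$ to each of the $4m$ state–action pairs on the chains. Split the remaining mass equally among the four pairs at the goal and the sink. Each chain pair has occupancy at most $\theta/m$, and each absorbing pair has $\mu$-mass at least $1/5$. Every policy is therefore $C$-covered.

Suppose the formula is satisfiable. The optimum is then $\theta\gamma^m\ge\theta/4$ under every posterior. A pessimistic objective is at most the posterior mean. So expected error at most $CH/(25600n)=\theta/128$ implies that the learner's assignment violates the true clause with probability at most $1/32$.

Now generate a dataset from the null model, in which no action switches chains. It is independent of the true clause. It can be coupled to equal the real dataset unless a sample hits a satisfying pair of that clause, which has probability at most $3/200$.

Run the learner on the null dataset within its time bound, and use an arbitrary assignment if it fails. The expected fraction of violated clauses is at most $1/32+3/200<1/18$. With probability at least $1/2$, that fraction is at most $1/9$. This implies NP = RP.

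**(b)** Use the second construction in A.9, with the uniform prior on its ensemble and uniform $\mu$. Take a rational $\delta=\Theta(n^{-(1+\beta)/2})$.

The Kullback–Leibler divergence between the data laws of any two models is $O(n\delta^2)$. This also bounds the mutual information between the model and the data. Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}(\nu_{\mathcal D},\mathbb P)=O(n^{-\beta/2}).$$

Let $K$ bound the density of $w$. All returns lie in an interval of length at most $2\delta$. By (1), every policy satisfies
$$|\eta_w(\pi;\nu_{\mathcal D})-\eta_w(\pi;\mathbb P)|\le2K\delta\,\mathrm{TV}(\nu_{\mathcal D},\mathbb P).$$

The reduction samples the true model and the data itself, and runs the supposed learner. The resulting expected error under the prior is at most
$$\delta\cdot\mathrm{poly}(|\mathcal S|,|\mathcal A|,N)\cdot n^{-\beta/2}.$$
For a sufficiently large polynomial $n$, inequality (5) gives $\mathbb E\Lambda\le1/16$. The decoding in A.9 then implies NP = RP. ∎
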